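# Best attainable rates for kernel density estimation on the circle with a fixed kernel profile

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study circular kernel density estimators with kernel proportional to $L(\kappa\{1-\cos\theta\})$, where the profile $L$ is fixed and the concentration $\kappa$ is deterministic. Profiles of order $p$ are known to give mean integrated squared error $O(n^{-2p/(2p+1)})$. We construct one profile that gives $O(n^{-1}\log n\sqrt{\log\log n})$ for every analytic density, the minimax rate on every Sobolev ball, and $O(n^{-1})$ for trigonometric polynomials, when $\kappa$ is tuned to the smoothness. The square root cannot be replaced by a smaller power. More generally, for analytic densities with regularly decaying Fourier coefficients, a series test decides exactly which rates in a regular scale are attainable. The lower bound covers all fixed profiles with nonzero mass and mild tail conditions, and all sequences $\kappa_n\to\infty$.

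## 1 Introduction

Let $\Theta_1,\dots,\Theta_n$ be independent angles with density $f$. The kernel density estimator (KDE) of Hall et al. (1987) is

$$\hat f_\kappa(\theta)=\frac1n\sum_{i=1}^nK_\kappa(\theta-\Theta_i),\qquad K_\kappa(\theta)=\frac{L(\kappa\{1-\cos\theta\})}{\int_{-\pi}^{\pi}L(\kappa\{1-\cos u\})\,du}.\tag{1}$$

The profile $L$ is chosen once, and only $\kappa$ varies with $n$.

Tsuruta and Sagae (2016, Theorem 1) expanded the mean integrated squared error (MISE) of (1) for a profile of order $p$ and a density with $p+2$ derivatives. They obtained the rate $n^{-2p/(2p+1)}$. Related finite-order results on spheres are due to Klemelä (2000) and Tsuruta (2024). To our knowledge, these polynomial rates are the best that have been proved for (1).

On the real line, flat-top kernels remove the limit imposed by the order (Devroye, 1992; Politis and Romano, 1999). Following Politis (2001), Tsuruta (2026) wrapped such kernels around the circle and obtained MISE $O(n^{-1}\log n)$ for analytic densities. Georgiadis and Percival (2025) also specify kernels through their Fourier coefficients. These families are not of the form (1), so they leave open how far the rate of (1) can be improved. The difficulty is that (1) cuts the profile off at the antipode, and this cut contributes to the bias.

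We settle this question. For a wrapped Cauchy density, for instance, some profile attains the rate $n^{-1}\log n\,(\log\log n)^\gamma$ with $\kappa_n\to\infty$ if and only if $\gamma\ge1/2$. Thus one profile outperforms every finite order on this density. It remains slower than a wrapped flat-top kernel by an iterated logarithm, and we prove that this loss is unavoidable. We also find the exact smoothness condition for the finite-order expansion, under a pointwise tail condition on $L$.

Our series test has the same form as the condition in Beurling's gap theorem (see Koosis, 1988; Poltoratski, 2012). The use of outer functions and harmonic measure comes from that theory. The gap theorem does not apply directly, because a good profile is not assumed to have gaps in its support or its spectrum.

## 2 Properties of kernel density estimators with a fixed profile

All densities are square integrable, and $f_k:=\mathrm E[e^{ik\Theta_1}]$. The letters $c$ and $C$ denote positive constants that may change from line to line.

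**Definition 1.** *(Profile)* Put $K(x):=L(x^2/2)$ for $x\in\mathbb R$. A real function $L$ is a *profile* if

(i) $L(r)\to0$ as $r\to\infty$,

(ii) $\int(1+x^2)K^2(x)\,dx<\infty$,

(iii) $\int K(x)\,dx=1$.

Every $p$th-order kernel of Tsuruta and Sagae (2016) satisfies these conditions after multiplication by a constant, which leaves (1) unchanged.

**Definition 2.** *(Gauge)* A *gauge* is a nondecreasing function $\Psi:[1,\infty)\to[1,\infty)$ with $\Psi(2t)\le C\Psi(t)$.

We use the parameter $R:=2\kappa^{1/2}$ and write

$$w_R(x):=(1-x^2/R^2)^{-1/2},\qquad m_R(k):=\int_{-R}^RK(x)\cos\{2k\arcsin(x/R)\}\,w_R(x)\,dx.$$

Let $\phi_R(k):=\int_{-\pi}^{\pi}K_\kappa(\theta)e^{ik\theta}d\theta$ and $d(L):=\int K^2$. The main theorem rests on three lemmas.

**Lemma 1.** *Let $L$ be a profile. Then $m_R(0)\to1$ as $R\to\infty$, and for all large $R$,*

$$\phi_R(k)=\frac{m_R(k)}{m_R(0)},\qquad \sup_k|\phi_R(k)|\le C,\qquad\sum_k\phi_R(k)^2\le CR.$$

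*Moreover $\mathrm{MISE}[\hat f_\kappa]=\mathrm{ISB}+\mathrm{IV}$, where*

$$\mathrm{ISB}=\frac1{2\pi}\sum_k|f_k|^2\{1-\phi_R(k)\}^2,\qquad \mathrm{IV}=\frac{\kappa^{1/2}}n\{d(L)+o(1)\}\quad(\kappa\to\infty).\tag{2}$$

*The bound $\mathrm{IV}\le CR/n$ holds uniformly in $f$.*

The proof is in Appendix-A. The next lemma makes (1) exactly flat-top along a sequence of concentrations.

**Lemma 2.** *Let $\Psi$ be a gauge with $\sum_j\Psi(j)^{-2}<\infty$. There are a continuous profile $L_\Psi$ and numbers $R_j$ such that, for all large $j$ and $R$:*

*(a) $2^j\sqrt j\le R_j\le2^j\Psi(j)$, and $\phi_{R_j}(k)=1$ for $|k|\le2^j$;*

*(b) $|1-\phi_{R_j}(k)|\le C\{6k^2/(2^jR_j)\}^{2^{j+1}}$ for all $k$;*

*(c) $|1-\phi_R(k)|\le C\exp(-cR/\log^2R)$ for $|k|\le R/8$.*

*In addition, $K(x)=O(e^{-|x|/\log^2|x|})$ as $|x|\to\infty$, and $\int x^lK(x)\,dx=0$ for every integer $l\ge1$.*

The proof is in Appendix-B. Convergence of the series is necessary even for approximate flatness.

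**Lemma 3.** *Let $L$ be a profile, $\Psi$ a gauge and $\beta>0$. Suppose that $R_j\to\infty$ and that, for all large $j$,*

$$R_j\le C2^j\Psi(j),\qquad\max_{|k|\le2^j}|1-\phi_{R_j}(k)|\le j^{-\beta2^j}.$$

*Then $\sum_j\Psi(j)^{-2}<\infty$.*

The proof is in Appendix-C.

**Theorem 1.** *(The attainable MISE rates) Let $\Psi$ be a gauge, and let $\lambda:\mathbb N\to(0,\infty)$ be such that $\lambda(k)/k$ is nondecreasing. For large $n$, put*

$$V_n:=\max\{N\in\mathbb N:\ N\ge3,\ \lambda(N)+N\log\log N\le\log n\},\qquad\rho_n:=\frac{V_n\Psi(\log V_n)}n.$$

*(i) Suppose that $\sum_j\Psi(j)^{-2}<\infty$, and use the profile $L_\Psi$, which does not depend on $\lambda$. For all $a,B>0$ there is a deterministic sequence $\kappa_n\to\infty$ such that*

$$\mathrm{MISE}[\hat f_{\kappa_n}]=O(\rho_n),$$

*uniformly over densities with $|f_k|\le Be^{-a\lambda(k)}$ for all $k\ge1$.*

*(ii) Suppose that $\sum_j\Psi(j)^{-2}=\infty$. Let $f$ satisfy $|f_k|\ge e^{-b\lambda(k)}$ for some $b>0$ and all $k\ge1$. Then, for every profile and every deterministic sequence $\kappa_n\to\infty$,*

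$$\limsup_{n\to\infty}\mathrm{MISE}[\hat f_{\kappa_n}]/\rho_n=\infty.$$

The proof is in Appendix-D. In part (ii), both $L$ and $\kappa_n$ may be chosen with full knowledge of $f$. The requirement $\kappa_n\to\infty$ is condition (i) of Theorem 1 of Tsuruta and Sagae (2016).

The same profile has no logarithmic loss in the following smoothness classes.

**Theorem 2.** *(Other smoothness classes) Use a profile $L_\Psi$ from Lemma 2. In each case below, a deterministic choice of $\kappa$ depending on $n$ and the class gives the stated bound uniformly over the class.*

*(i) If $\sum_k|k|^{2r}|f_k|^2\le B$ with $r>0$, then $\mathrm{MISE}=O(n^{-2r/(2r+1)})$.*

*(ii) If $|f_k|\le Be^{-a|k|^\alpha}$ with $a>0$ and $0<\alpha<1$, then $\mathrm{MISE}=O(n^{-1}(\log n)^{1/\alpha})$.*

*(iii) If $f$ is a trigonometric polynomial of degree at most $B$, then a fixed $\kappa$ makes $\hat f_\kappa$ unbiased, and $\mathrm{MISE}=O(n^{-1})$.*

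The proof is in Appendix-E. These are the rates that Tsuruta (2026) obtained with wrapped kernels.

For comparison, we determine exactly what a finite order achieves. For even $p\ge2$, put

$$\beta_p:=\int x^pK(x)\,dx,\qquad Q_p(k):=\prod_{i=1}^{p/2}\{(i-\tfrac12)^2-k^2\}-\prod_{i=1}^{p/2}(i-\tfrac12)^2.$$

**Theorem 3.** *(Finite order) Let $L$ be a profile with $\int|x|^p|K|<\infty$ and $K(x)=o(|x|^{-p-1})$. Suppose that $\int x^lK=0$ for $0<l<p$ and that $\beta_p\ne0$. For every density $f$,*

$$\lim_{\kappa\to\infty}\kappa^p\,\mathrm{ISB}=B_p(f):=\frac{\beta_p^2}{2\pi(p!)^2}\sum_kQ_p(k)^2|f_k|^2\in[0,\infty].$$

*This limit is finite exactly when $\sum_kk^{2p}|f_k|^2<\infty$, and in that case*

$$\mathrm{MISE}[\hat f_\kappa]=B_p(f)\kappa^{-p}+d(L)\kappa^{1/2}/n+o(\kappa^{-p}+\kappa^{1/2}/n).$$

*The limit is zero only for the uniform density. For every other density and every $\kappa_n\to\infty$,*

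$$\liminf_{n\to\infty}n^{2p/(2p+1)}\mathrm{MISE}[\hat f_{\kappa_n}]\ge(2p+1)\Big\{\frac{d(L)}{2p}\Big\}^{2p/(2p+1)}B_p(f)^{1/(2p+1)}>0.$$

*If $0<B_p(f)<\infty$, equality holds for $\kappa_n=\{2pB_p(f)n/d(L)\}^{2/(2p+1)}$.*

The proof is in Appendix-F and follows the Fourier approach of Watson and Leadbetter (1963). Our two tail conditions take the place of the condition of Tsuruta and Sagae (2016) on truncated moments. Under them, $p$ weak derivatives in $L^2$ are necessary and sufficient for the rate $n^{-2p/(2p+1)}$.

## 3 Examples

The wrapped Cauchy and wrapped normal densities have $|f_k|=\rho^k$ and $|f_k|=\rho^{k^2}$ for $k\ge1$, where $0<\rho<1$. The von Mises density with concentration $\tau>0$ has $|f_k|=I_k(\tau)/I_0(\tau)$, where

$$(\tau/2)^k/k!\le I_k(\tau)\le I_0(\tau)(\tau/2)^k/k!.$$

Both parts of Theorem 1 therefore apply to all three. Table 1 follows on taking $\Psi(t)=t^\gamma\log(et)$ in the first row and $\Psi(t)=t^\gamma$ in the other two, with $\gamma\ge0$.

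Table 1: Rates attainable by (1) with a fixed profile and $\kappa_n\to\infty$.

| Density | $\lambda(k)$ | Order of $V_n$ | MISE rate | Attainable exactly when |
|---|---|---|---|---|
| Wrapped Cauchy | $k$ | $\log n/\log\log\log n$ | $n^{-1}\log n\,(\log\log n)^{\gamma}$ | $\gamma\ge1/2$ |
| Von Mises | $k\log(ek)$ | $\log n/\log\log n$ | $n^{-1}\log n\,(\log\log n)^{\gamma-1}$ | $\gamma>1/2$ |
| Wrapped normal | $k^2$ | $\sqrt{\log n}$ | $n^{-1}\sqrt{\log n}\,(\log\log n)^{\gamma}$ | $\gamma>1/2$ |

The single profile $L_\Psi$ with $\Psi(t)=\sqrt t\log(et)$ reaches every attainable rate in the table. It also gives $O(n^{-1}\log n\sqrt{\log\log n})$ for every real-analytic density, since such a density has exponentially decaying coefficients. The Dirichlet kernel, which lies outside (1), reaches $\gamma=0$ in each row.

These statements are asymptotic. The constants in our construction are large, and we make no claim about small samples.

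## Appendix-A

*Proof of Lemma 1.* We first show that

$$\int_{R/2<|x|<R}(|K|+K^2)\,w_R\,dx\to0.\tag{A.1}$$

On $R/2<|x|<R-1/R$ we have $w_R\le R$, $\int w_R^2=O(R\log R)$ and $\int K^2=O(R^{-2})$. These bounds and the Cauchy–Schwarz inequality handle that range. On the remaining range, $\int w_R\le4$ and $K\to0$ uniformly. This proves (A.1).

Since $K\in L^1\cap L^2$, dominated convergence on $|x|\le R/2$ now gives

$$m_R(0)\to1,\quad\int_{-R}^RK^2w_R\to d(L),\quad\int_{-R}^R|K|w_R\le C,\quad\int_{-R}^R\frac{|x|}R|K|w_R\to0.\tag{A.2}$$

The substitution $x=R\sin(\theta/2)$ yields $\phi_R(k)=m_R(k)/m_R(0)$ and

$$\int_{-\pi}^\pi K_\kappa^2=\frac{R}{2m_R(0)^2}\int_{-R}^RK^2w_R.$$

Finally, $n\,\mathrm{IV}=\|K_\kappa\|_2^2-\|K_\kappa*f\|_2^2$ and $\|K_\kappa*f\|_2\le C\|f\|_2$. Parseval's identity gives the remaining assertions. □

## Appendix-B

*Proof of Lemma 2.* Replace $\Psi(t)$ by $\min\{\Psi(t),t\}$, which preserves convergence of the series. Put $N_j:=2^j$ and $R_j:=2^j\Psi(j)$. Then $R_{j+1}\ge2R_j$ and $N_j\le R_j\le jN_j$. Monotonicity and convergence give $j\Psi(j)^{-2}\to0$, so $R_j\ge2^j\sqrt j$ for large $j$.

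Write $z=x+iy$ with $y\ge0$, and put $G^\#(z):=\overline{G(-\bar z)}$. We shall take $K(x)=\operatorname{Im}F(x)/(\pi x)$ for a suitable analytic function $F$.

**Step 1: a function that is small near every $R_j$.** Let $A\ge1$ be a constant to be fixed in Step 2. Choose $j_0\ge2$ with $A^2\sum_{j\ge j_0}\Psi(j)^{-2}\le2^{-8}$. Only indices $j\ge j_0$ are used, and for them $AN_j\le R_j/16$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. Fix a smooth even $\omega_0\ge0$ that vanishes on $[-1,1]$ and equals $|u|/\log^2|u|$ for $|u|\ge3$. Put

$$\omega_j(u):=AN_j\,\chi\Big(\frac{u-R_j}{AN_j}\Big),\qquad\omega(u):=\omega_0(u)+\sum_{j\ge j_0}\{\omega_j(u)+\omega_j(-u)\}.$$

Since $\int\omega_j(u)u^{-2}du\le6A^2\Psi(j)^{-2}$, the integral $\int\omega(u)u^{-2}du$ is bounded independently of $A$.

Let $\mathcal P$ denote the Poisson integral for the upper half-plane, and define the outer function

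$$E_\omega(z):=\exp\Big\{\frac i\pi\int\omega(u)\Big(\frac1{u-z}-\frac1u\Big)du\Big\}.$$

It is analytic for $y>0$ and near $0$, and continuous for $y\ge0$. It satisfies $E_\omega(0)=1$ and $|E_\omega|=e^{-\mathcal P\omega}$. Put $F_0(z):=e^{iz}E_\omega(z)$ and $b_j:=E_{\omega-\omega_j}$. Since $\omega$ is even, $F_0^\#=F_0$.

On the set $|u-R_j|<|u|/4$ we have $\omega-\omega_j=\omega_0\le CR_j/j^2\le CN_j$. Off this set, the Poisson kernel at $R_j+iy$ is at most $16y/(\pi u^2)$. Hence

$$|b_j(R_j+iy)|\ge e^{-CN_j}\qquad(0<y\le N_j),\tag{B.1}$$

with $C$ independent of $A$ and $j$.

**Step 2: a moment problem at $R_j$.** Define $\ell_j(G)\in\mathbb C^{2N_j+1}$ by

$$\ell_j(G)_m:=\int_0^\infty\frac{G(R_j+iN_jt)\,t^{m-1/2}}{(1+iN_jt/R_j)\{1+iN_jt/(2R_j)\}^{1/2}}\,dt,\qquad0\le m\le2N_j.$$

Identify $q\in\mathbb C^{2N_j+1}$ with the polynomial $q(t)=\sum q_mt^m$. With $t=(z-R_j)/(iN_j)$, put

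$$G_{j,q}(z):=\frac z{R_j}\,e^{i(z-R_j)}\,b_j(z)\,\overline{b_j(2R_j-\bar z)}\,\frac{q(t)}{(1+t)^{2N_j+1}}.$$

This function is analytic for $y>0$ and continuous for $y\ge0$. Because $\operatorname{Re}t\ge0$, we have $|1+t|\ge\max(1,|t|)$, and so

$$|G_{j,q}(z)|\le\|q\|_1\min(2,|z|/R_j)\,e^{-y}|b_j(z)|.\tag{B.2}$$

Let $S_jq:=\ell_j(G_{j,q})$. On the ray $x=R_j$ we have $2R_j-\bar z=z$. Therefore

$$\operatorname{Re}\sum_m\bar q_m(S_jq)_m=\int_0^\infty\frac{e^{-N_jt}|b_j(R_j+iN_jt)|^2|q(t)|^2}{t^{1/2}(1+t)^{2N_j+1}}\operatorname{Re}\Big[\Big(1+\frac{iN_jt}{2R_j}\Big)^{-1/2}\Big]dt.$$

The integrand is nonnegative, so by (B.1) the integral is at least $e^{-CN_j}\int_0^1|q|^2$. Expansion in shifted Legendre polynomials gives $\|q\|_1^2\le e^{CN_j}\int_0^1|q|^2$. Thus the linear map $S_j$ is invertible, and

$$\|S_j^{-1}v\|_1\le e^{C_1N_j}\|v\|_\infty,$$

where $C_1$ does not depend on $A$ or $j$.

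Next, $\mathcal P\omega_j(R_j+iy)\ge AN_j/2$ for $y\le AN_j$. Hence $y+\mathcal P\omega_j(R_j+iy)\ge(y+AN_j)/2$ for all $y>0$. If $|G|\le e^{-y-\mathcal P\omega_j}$, it follows that

$$|\ell_j(G)_m|\le e^{-AN_j/2}\int_0^\infty e^{-N_jt/2}t^{m-1/2}dt\le e^{(C_2-A/2)N_j}.$$

Here $C_2$ is absolute, because $t^m\le64^{N_j}e^{N_jt/4}$. Fix $A:=2(C_1+C_2+1)$. Then

$$|G|\le e^{-y-\mathcal P\omega_j}\quad\Longrightarrow\quad\|S_j^{-1}\ell_j(G)\|_1\le e^{-N_j}.\tag{B.3}$$

**Step 3: solving all the moment problems at once.** For a sequence $\mathbf q=(q^{(j)})$ with norm $\sum_j\|q^{(j)}\|_1<\infty$, put

$$F:=F_0+\sum_j\big(G_{j,q^{(j)}}+G_{j,q^{(j)}}^\#\big).$$

The hypothesis of (B.3) holds for $F_0$. By (B.2), it also holds for $G_{l,q}/(2\|q\|_1)$ when $l\ne j$, and for $G^\#_{l,q}/(2\|q\|_1)$ for every $l$. The map

$$\mathbf q\longmapsto\Big(-S_j^{-1}\ell_j\big(F-G_{j,q^{(j)}}\big)\Big)_j$$

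therefore sends this Banach space into itself, with Lipschitz constant at most $4\sum_je^{-N_j}<1/2$. At its fixed point,

$$\ell_j(F)=0\qquad\text{for every }j\ge j_0.\tag{B.4}$$

This $F$ satisfies $F^\#=F$, $F(z)=1+O(|z|)$ near $0$, and $|F|\le Ce^{-y-\mathcal P\omega_0}$. For large $|z|$,

$$y+\mathcal P\omega_0(z)\ge c|z|/\log^2|z|.\tag{B.5}$$

This is clear if $y\ge|x|$. Otherwise it holds because the interval between $x$ and $2x$ has harmonic measure at least $1/4$ at $z$.

**Step 4: the profile.** Put $K(x):=\operatorname{Im}F(x)/(\pi x)$ and $L_\Psi(r):=K(\sqrt{2r})$. Then $K$ is even, extends continuously to $0$, and has the stated decay.

Let $g$ be even, analytic, and real on $(-r,r)$. Let $\mathcal C$ be a path from $r$ to $-r$ in the upper half-plane. Cauchy's theorem, with an indentation at $0$, gives

$$\int_{-r}^rKg\,dx=g(0)-\frac1\pi\operatorname{Im}\int_{\mathcal C}F(z)g(z)\frac{dz}z.\tag{B.6}$$

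Take $g(z)=z^{2l}$ and a semicircle, and let $r\to\infty$. By (B.5), $\int K=1$ and all higher moments vanish. In particular, $L_\Psi$ is a profile.

From now on, take

$$g(z)=\cos\{2k\arcsin(z/R)\}\,w_R(z)=(-1)^kT_{2k}(z/R)\,w_R(z),\qquad k\ge0,$$

where $T_l$ is the Chebyshev polynomial. If $k\le R/8$ and $|z|\le R/2$, then $|g(z)|\le2e^{4ky/R}\le2e^{y/2}$. Apply (B.5) and (B.6) on the semicircle of radius $R/2$, and use the decay of $K$ on $R/2<|x|<R$. This gives $m_R(k)=1+O(e^{-cR/\log^2R})$ uniformly in such $k$, which proves (c).

Now let $R=R_j$ and $N=N_j$. Use (B.6) with $r=R$, deforming $\mathcal C$ into the vertical rays above $\pm R$. The endpoint singularities are integrable, and $|F|\le Ce^{-y}$ justifies the deformation. By symmetry,

$$m_R(k)=1-\frac{2(-1)^k}\pi\operatorname{Im}\int_R^{R+i\infty}F(z)T_{2k}(z/R)\frac{w_R(z)}z\,dz.$$

For $z=R+iy$,

$$\frac{w_R(z)}z=\frac{e^{i\pi/4}(2Ry)^{-1/2}}{(1+iy/R)\{1+iy/(2R)\}^{1/2}},\qquad T_{2k}(z/R)=\sum_{m=0}^{2k}\frac{(iy/R)^m}{m!}\prod_{l=0}^{m-1}\frac{4k^2-l^2}{2l+1}.$$

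By (B.4), the terms with $m\le2N$ contribute nothing. Hence $m_R(k)=1$ for $0\le k\le N$, which proves (a).

For general $k$, the identity $\Gamma(m+\frac12)=\sqrt\pi\,2^{-m}(2m-1)!!$ gives

$$|1-\phi_R(k)|\le C\sum_{m>2N}\frac{(2k^2/R)^m}{m!}\le C\sum_{m>2N}\Big(\frac{ek^2}{NR}\Big)^m.$$

This proves (b) when $6k^2\le NR$. For the other $k$, (b) follows from the boundedness of $\phi_R$. □

## Appendix-C

We use two classical facts.

*Two-constants theorem* (Ransford, 1995, Section 4.3). Let $D$ be analytic with $|D|\le M$ in a disc or rectangle $Q$, and let $|D|\le M\varepsilon$ on a segment $J\subset Q$, where $\varepsilon\le1$. Then $|D|\le M\varepsilon^{\varpi}$, where $\varpi$ is the harmonic measure of $J$ in $Q\setminus J$.

*Canonical factorization* (Garnett, 1981, Chapter II). Let $G\not\equiv0$ be analytic with $|G|\le1$ in the upper half-plane, with zeros $z_l$. Then, with $y=\operatorname{Im}z$,

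$$-\log|G(z)|=\sigma y+\int_{\mathbb R}\frac{y\,d\mu(u)}{|z-u|^2}+\sum_l\log\Big|\frac{z-\bar z_l}{z-z_l}\Big|.\tag{C.1}$$

Here $\sigma\ge0$ and $\mu\ge0$, and the measure $\nu:=\mu+\sum_l2(\operatorname{Im}z_l)\delta_{z_l}$ satisfies $\int(1+|\zeta|^2)^{-1}d\nu(\zeta)<\infty$.

We also use the expansion

$$\frac{\cos(l\arcsin u)}{\sqrt{1-u^2}}=\sum_{m\ge0}\frac{u^{2m}}{(2m)!}\prod_{i=1}^m\{(2i-1)^2-l^2\}\qquad(|u|<1).\tag{C.2}$$

It holds because the left side solves $(1-u^2)g''-3ug'+(l^2-1)g=0$.

*Proof of Lemma 3.* We attach a measure $\nu$ to $K$ through (C.1), and show that flatness at $R_j$ forces $\nu$ to have large mass near $R_j$. Throughout, $j$ is large.

The bound $\sum_k\phi_R(k)^2\le CR$ and the doubling property of $\Psi$ give

$$c2^j\le R_j\le C2^j\Psi(j),\qquad\Psi(j)\le Cj^C.\tag{C.3}$$

In particular $j\asymp\log R_j$. Put $N_j:=2^{j-q}$, where the fixed integer $q$ is so large that, for all large $j$,

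$$N_j\le R_j,\qquad\eta_j:=j^{-\beta2^j}\le\{N_j/(8R_j)\}^{N_j}.\tag{C.4}$$

**Step 1: splitting the Cauchy transform.** Put $h(x):=xK(x)\in L^2$ and

$$F(z):=\frac1{2\pi i}\int\frac{h(x)}{x-z}\,dx\qquad(y=\operatorname{Im}z>0).$$

Then $F$ belongs to the Hardy space $H^2$, and $2\operatorname{Re}F=h$ almost everywhere on $\mathbb R$. In particular $F\not\equiv0$. Also $|F(z)|\le Cy^{-1/2}$.

The map $z=R\cos\xi$ takes the strip $0<\operatorname{Re}\xi<\pi$ onto $\Omega_R:=\mathbb C\setminus\{x\in\mathbb R:|x|\ge R\}$. The upper half-plane corresponds to $\operatorname{Im}\xi<0$. The function $S(z):=\sqrt{R^2-z^2}=R\sin\xi$ has positive real part on $\Omega_R$. For $y>0$, define

$$H_R(z):=\frac{S(z)}{2\pi i}\int_{-R}^R\frac{h(x)\,dx}{(x-z)S(x)}=\sum_{k\ge1}c_ke^{-ik\xi},\qquad c_k:=\frac1\pi\int_{-R}^R\frac{h(x)T_k(x/R)}{S(x)}\,dx.$$

The series follows from the identity

$$1+2\sum_{k\ge1}e^{-ik\xi}\cos k\alpha=\frac{\sin\xi}{i(\cos\alpha-\cos\xi)}$$

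and the fact that $c_k=0$ for even $k$.

By (A.2), $|c_k|\le C$. Since $2uT_{2l+1}(u)=T_{2l}(u)+T_{2l+2}(u)$, we have

$$c_{2l+1}=\frac{(-1)^l}{2\pi}\{m_R(l)-m_R(l+1)\}.$$

Thus

$$|c_k|\le C\eta_j\qquad(R=R_j,\ k\le2N_j).\tag{C.5}$$

In general, if $|c_k|\le\varepsilon$ for $k\le k_0$, and $0<v:=-\operatorname{Im}\xi\le1$, then

$$|H_R(z)|\le C(\varepsilon+e^{-k_0v})/v.\tag{C.6}$$

The difference $D_R:=F-H_R$ continues analytically to $\Omega_R$, because

$$2\pi iD_R(z)=\int_{|x|>R}\frac{h(x)}{x-z}\,dx-\int_{-R}^R\frac{h(x)(x+z)}{S(x)\{S(x)+S(z)\}}\,dx.$$

For real $|x|\ge R$, we have $|x^2-z^2|=|S(z)^2+x^2-R^2|\ge\{\operatorname{Re}S(z)\}^2$. The distance from $z$ to these $x$ is therefore at least $\{\operatorname{Re}S(z)\}^2/\{3(R+|z|)\}$. Apply the Cauchy–Schwarz inequality to the first integral and the last limit in (A.2) to the second. This gives

$$|D_R(z)|\le\epsilon_R\,\frac{R+|z|}{\operatorname{Re}S(z)}\quad(z\in\Omega_R),\qquad\text{with }\epsilon_R\to0.\tag{C.7}$$

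**Step 2: $F$ is small at height $R_j$.** We claim that

$$|F(iy)|\le e^{-cR_j/\Psi(j)}\qquad(R_j/8\le y\le R_j/2).\tag{C.8}$$

At $z=iy$ with $1\le y\le R$, we have $v=\operatorname{arsinh}(y/R)\in[y/(2R),1]$. Hence (C.3)–(C.6) give

$$|H_{R_j}(iy)|\le CR_je^{-cy/\Psi(j)}\qquad(1\le y\le R_j).\tag{C.9}$$

Put $j(0):=j$. Let $j(l+1)$ be the least index above $j(l)$ with $R_{j(l+1)}\ge2R_{j(l)}$, and write $r_l:=R_{j(l)}$. By (C.3), $j(l+1)\le2j(l)$. Therefore $\Psi(j(l+1))\le C\Psi(j(l))$ and $r_{l+1}\le r_l^3$.

By (C.7), $D_{r_l}-D_{r_{l+1}}$ is analytic and bounded by $1$ on $|z|<3r_l/4$. On the segment $[ir_l/4,ir_l/2]$ it equals $H_{r_{l+1}}-H_{r_l}$, whose modulus is at most $e^{-cr_l/\Psi(j(l))}$ by (C.9). The two-constants theorem extends this bound, with a smaller $c$, to $|z|\le r_l/2$.

The doubling property gives

$$\frac{\Psi(j(l))}{\Psi(j)}\le C\Big(\frac{\log r_l}{\log r_0}\Big)^C\le C\Big(\frac{r_l}{r_0}\Big)^{1/2}.$$

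Hence $r_l/\Psi(j(l))\ge c2^{l/2}R_j/\Psi(j)$. Also $D_{r_l}\to0$ locally uniformly, by (C.7). Summing over $l$ shows that $|D_{R_j}|\le Ce^{-cR_j/\Psi(j)}$ on $|z|\le R_j/2$. Together with (C.9), this proves (C.8).

**Step 3: the local decay rate of $F$.** Apply (C.1) to $G(z):=F(z+i)/C_0$, where $C_0$ is an upper bound for $|F(\cdot+i)|$. Then

$$U(z):=-\log|G(z)|=\sigma y+\int\mathcal G(z,\zeta)\,d\nu(\zeta),\qquad\mathcal G(z,\zeta):=\frac1{4\operatorname{Im}\zeta}\log\Big(1+\frac{4y\operatorname{Im}\zeta}{|z-\zeta|^2}\Big),$$

where $\mathcal G$ takes its limiting value for real $\zeta$. The inequalities $u/(1+u)\le\log(1+u)\le u$ give

$$\frac y{|z-\bar\zeta|^2}\le\mathcal G(z,\zeta)\le\frac y{|z-\zeta|^2}.\tag{C.10}$$

For real $x$ and $y>0$, the mean of $\mathcal G(x+it,\zeta)$ over $y\le t\le2y$ is at most $Cy/(|\zeta-x|^2+y^2)$. If $|\zeta-x|\ge4y$ or $\operatorname{Im}\zeta\le y/2$, this follows from (C.10). Otherwise $\operatorname{Im}\zeta\asymp y$, and it follows by integrating the logarithmic singularity. Consequently,

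$$\min_{y\le t\le2y}U(x+it)\le Cy\Big\{\sigma+\int\frac{d\nu(\zeta)}{|\zeta-x|^2+y^2}\Big\}.\tag{C.11}$$

From now on $R=R_j$. Put

$$s:=c_*\Big\{\sigma+\int\frac{d\nu(\zeta)}{R^2+|\zeta|^2}\Big\}.$$

For a small fixed $c_*>0$ we have $s\le1$, and the lower bound in (C.10) gives

$$|F(z)|\le C(1+y^{-1/2})e^{-sy}\qquad(|z|\le2R,\ y>0).\tag{C.12}$$

Comparing (C.8) with (C.11) at $x=0$, $y=R/8$ shows that $s\ge c/\Psi(j)$.

Let $N:=\min(N_j,\lfloor sR\rfloor)$. Then $N\ge cR/\Psi(j)$, so $N/\log R\to\infty$. Since $u\mapsto\{u/(8R)\}^u$ decreases on $(0,R]$, (C.4) gives $\eta_j\le\{N/(8R)\}^N$.

**Step 4: flatness extends to higher frequencies.** We claim that

$$|c_k|\le CR^{1/2}e^{-N}\qquad\text{for }k\le k_0:=\tfrac13\sqrt{NsR}.\tag{C.13}$$

For odd $k$, (C.2) gives a finite expansion $T_k(u)=u\sum_ma_{k,m}(1-u^2)^m$ with $|a_{k,m}|\le k^{2m}/(2m)!$. Thus $c_k=\sum_ma_{k,m}M_m$, where

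$$M_m:=\frac1{\pi R}\int_{-R}^Rh(x)\,\frac xR\Big(1-\frac{x^2}{R^2}\Big)^{m-1/2}dx.$$

First let $m<N$. The polynomial $u(1-u^2)^m$ has degree below $2N$. The absolute values of its Chebyshev coefficients sum to at most $1$, as is seen by writing it as $\cos\alpha\,\{(1-\cos2\alpha)/2\}^m$. So $|M_m|\le C\eta_j$ by (C.5). Since $k^2\le NR$, these terms contribute at most

$$C\eta_j\Big(\frac RN\Big)^N\sum_m\frac{N^{2m}}{(2m)!}\le C\Big(\frac e8\Big)^N\le Ce^{-N}.$$

Now let $m\ge N$. Substitute $h=2\operatorname{Re}F$ and move the integral to the other three sides of the rectangle $[-R,R]\times[0,R]$. This is justified by the $L^2$ convergence of $F(\cdot+i\epsilon)$ as $\epsilon\downarrow0$ and by the bound $|F|\le Cy^{-1/2}$. On those sides $|1-z^2/R^2|\le3y/R$. By (C.12),

$$|M_m|\le C\sup_{y>0}e^{-sy}\Big(\frac{3y}R\Big)^{m-1/2}\le CR^{1/2}\Big(\frac{3m}{esR}\Big)^m.$$

Using $(2m)!\ge(2m/e)^{2m}$ and $k\le k_0$, we get

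$$|a_{k,m}M_m|\le CR^{1/2}\Big(\frac{3ek^2}{4msR}\Big)^m\le CR^{1/2}\Big(\frac e{12}\Big)^m\le CR^{1/2}e^{-m}.$$

Summing over $m\ge N$ completes the proof of (C.13).

**Step 5: $F$ is exceptionally small just above $R$.** Put $Y:=N/s$ and $\tau:=\sqrt{Y/R}$. Then $R^{-1/2}\le\tau\le1$ and $k_0\tau=N/3$. By (C.6) and (C.13),

$$|H_R(R\cos\xi)|\le CR^{3/2}e^{-Nv/(3\tau)}\qquad(1/R\le v=-\operatorname{Im}\xi\le\tau).\tag{C.14}$$

Consider the rectangle and segment

$$Q:=\{\xi:\ 1/R<\operatorname{Re}\xi<2\tau,\ |\operatorname{Im}\xi|<2\tau\},\qquad J:=\{(1-i)t:\ \tau/2\le t\le\tau\}.$$

On $Q$, the point $z=R\cos\xi$ satisfies $|z|\le4R$ and $\operatorname{Re}S(z)\ge1/2$. So $|D_R|\le CR$ there, by (C.7). On $J$ we have $|z|\le2R$ and $y=R\sin t\sinh t\ge Y/5$. Hence (C.12) and (C.14) give $|D_R|\le CR^{3/2}e^{-N/6}$ on $J$.

By scaling and monotonicity in the domain, the harmonic measure $\varpi$ of $J$ in $Q\setminus J$ is at least $c$ on the segment $\operatorname{Re}\xi=\tau/3$, $|\operatorname{Im}\xi|\le\tau$. To the left of that segment, compare $\varpi$ with the harmonic function

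$$c\,\sinh\frac{\pi(\operatorname{Re}\xi-1/R)}{2\tau}\,\cos\frac{\pi\operatorname{Im}\xi}{2\tau}.$$

This shows that $\varpi(\xi)\ge c\operatorname{Re}\xi/\tau$ whenever $\operatorname{Re}\xi\ge2/R$ and $|\xi|\le\tau/4$.

Let $\delta>0$ be small, and let $\delta Y\le y\le3\delta Y$. The point $z=R+iy$ corresponds to $\xi=(1-i)\sqrt{y/R}\,\{1+O(\delta)\}$. Both $\operatorname{Re}\xi$ and $-\operatorname{Im}\xi$ exceed $\tau\sqrt\delta/2$, which is at least $2/R$ for large $j$. Also $|\xi|\le\tau/4$. Apply the two-constants theorem to $D_R$ and (C.14) to $H_R$. We obtain

$$|F(R+iy)|\le CR^{3/2}e^{-c\sqrt\delta N}\qquad(\delta Y\le y\le3\delta Y),\tag{C.15}$$

where $c$ and $C$ do not depend on $\delta$.

**Step 6: summing the masses.** Put $\nu_j:=\nu\{\zeta:|\zeta-R_j|\le R_j/2\}$. Outside this disc, $|\zeta-R|^2\ge c(R^2+|\zeta|^2)$. Compare (C.15) with (C.11) at $x=R$, $y=\delta Y$, noting that $2\delta Y+1\le3\delta Y$ for large $j$. This gives

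$$c\sqrt\delta N-C\log R\le C\Big(\delta N+\frac{s\nu_j}{\delta N}\Big).$$

Fix $\delta$ so small that $C\delta\le c\sqrt\delta/2$. Since $N/\log R\to\infty$, it follows that $\nu_j\ge cN^2/s$. By the definition of $N$ and the bounds $c/\Psi(j)\le s\le1$,

$$\frac{\nu_j}{R_j^2}\ge c\min\Big\{\frac{4^j}{R_j^2},\ \frac1{\Psi(j)}\Big\}.\tag{C.16}$$

Let $J_l$ be the set of large $j$ with $2^l\le R_j<2^{l+1}$. For $j\in J_l$, (C.3) gives $\Psi(j)^{-1}\le C2^{j-l}\le C$ and $\Psi(j)\asymp\Psi(l)$. In particular, $J_l$ is finite. If it is nonempty and $j^*$ is its largest element, then summing geometric series and using (C.16) gives

$$\sum_{j\in J_l}\Psi(j)^{-2}\le C\min\Big\{4^{j^*-l},\ \frac1{\Psi(j^*)}\Big\}\le C4^{-l}\,\nu\{2^{l-1}\le|\zeta|\le2^{l+2}\}.$$

The sum of the right side over $l$ is at most $C\int(1+|\zeta|^2)^{-1}d\nu<\infty$. □

## Appendix-D

*Proof of Theorem 1.* Put $\Lambda(N):=\lambda(N)+N\log\log N$. Then $\Lambda(N)/N$ is nondecreasing for $N\ge3$. Moreover $V_n\to\infty$ and $V_n\le C\log n$.

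(i) Put $A:=2/\min(a,1)$. Let $N=2^j$ be the least power of two with $N\ge A(V_n+1)$, and take $\kappa_n:=R_j^2/4$. Then $\Lambda(N)\ge A\log n$ and $j\le C\log V_n$. By Lemmas 1 and 2,

$$\mathrm{IV}\le C2^j\Psi(j)/n\le C\rho_n.$$

We bound the bias in two ways. Lemma 2(a) gives

$$\mathrm{ISB}\le C\sum_{k>N}e^{-2a\lambda(k)}\le Ce^{-a\lambda(N)}.$$

Next, put $a':=a\lambda(1)$, so that $|f_k|\le Be^{-a'k}$ for $k\ge1$. We have $k^{4N}e^{-a'k/2}\le\{8N/(ea')\}^{4N}$ and $R_j\ge N\sqrt j$. Lemma 2(b) then gives

$$|f_k|\,|1-\phi_{R_j}(k)|\le Ce^{-a'k/2}(C/\sqrt j)^{2N}.$$

Thus $\mathrm{ISB}\le Cj^{-N}\le Ce^{-N\log\log N}$ for large $n$.

The geometric mean of the two bounds yields $\mathrm{ISB}\le Ce^{-\Lambda(N)/A}\le C/n$. This proves (i).

(ii) Suppose, to the contrary, that $\mathrm{MISE}[\hat f_{\kappa_n}]=O(\rho_n)$. Fix an integer $A\ge8b$. For large $j$, put

$$n:=\lceil e^{A\Lambda(2^j)}\rceil,\qquad R_j:=2\kappa_n^{1/2}.$$

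Then $R_j\to\infty$. Since $\log n<(A+1)\Lambda(2^j)\le\Lambda((A+1)2^j)$, we have $V_n<(A+1)2^j$. The variance term in (2) therefore gives

$$R_j\le Cn\rho_n\le C2^j\Psi(j).$$

For $1\le k\le2^j$ we have $|f_k|\ge n^{-1/8}$. Since $\rho_n=o(n^{-1/2})$, the bias term in (2) gives

$$|1-\phi_{R_j}(k)|\le n^{1/8}(\pi\,\mathrm{MISE})^{1/2}\le n^{-1/8}\le j^{-2^j/16}$$

for large $j$. Lemma 3 now shows that $\sum_j\Psi(j)^{-2}<\infty$, a contradiction. □

## Appendix-E

*Proof of Theorem 2.* Lemma 1 and Lemma 2(c) give, for large $R$,

$$\mathrm{MISE}[\hat f_\kappa]\le C\Big\{\frac Rn+\|f\|_2^2\,e^{-cR/\log^2R}+\sum_{|k|>R/8}|f_k|^2\Big\}.$$

For (i), take $R=n^{1/(2r+1)}$. For (ii), take $R=A(\log n)^{1/\alpha}$ with $A$ large. The last term is then $O(n^{-1})$, and so is the middle term because $\alpha<1$. For (iii), take $R=R_j$ with $j$ fixed and large and $2^j\ge B$, and apply Lemma 2(a). □

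## Appendix-F

*Proof of Theorem 3.* For $k\ge1$, put $g_k(u):=\{\cos(2k\arcsin u)-1\}/\sqrt{1-u^2}$. The condition $K(x)=o(|x|^{-p-1})$ gives, uniformly in $k$,

$$m_R(k)-m_R(0)=\int_{|x|\le R/2}K(x)g_k(x/R)\,dx+o(R^{-p}).$$

We have $g_k(0)=0$, and $|g_k^{(l)}|\le Ck^p$ on $[-\frac12,\frac12]$ for $l\le p$. By (C.2), $g_k^{(p)}(0)=2^pQ_p(k)$. The moment conditions give $\int_{|x|\le R/2}x^lK=o(R^{l-p})$ for $0<l<p$. Taylor's formula and dominated convergence therefore yield

$$\kappa^{p/2}\{\phi_R(k)-1\}\to\frac{\beta_pQ_p(k)}{p!},\qquad\kappa^{p/2}|\phi_R(k)-1|\le Ck^p,$$

the second for all large $R$ and all $k\ge1$.

Since $|Q_p(k)|\sim k^p$, the quantity $B_p(f)$ is finite exactly when $\sum k^{2p}|f_k|^2<\infty$. In that case $\kappa^p\,\mathrm{ISB}\to B_p(f)$ by dominated convergence in (2). Otherwise the same conclusion follows from Fatou's lemma.

It remains to check that $Q_p(k)\ne0$ for $k\ge1$. Let $\Pi(k):=\prod_{i=1}^{p/2}|(i-\frac12)^2-k^2|$. For every integer $k\ge0$,

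$$\frac{\Pi(k+1)}{\Pi(k)}=\frac{k+\frac12+\frac p2}{|k+\frac12-\frac p2|}>1.$$

Hence $\Pi(k)>\Pi(0)$ and $Q_p(k)\ne0$ for $k\ge1$. So $B_p(f)=0$ only for the uniform density.

The remaining assertions follow from (2) by minimizing $B\kappa^{-p}+d(L)\kappa^{1/2}/n$ over $\kappa$. Here $B=B_p(f)$ when this is finite, and $B$ is taken arbitrarily large otherwise. □
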